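\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{hypo}{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}
\newtheorem*{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Ker}{\operatorname{Ker}}

\begin{document}

\title[Necessary and sufficient conditions for input redundancy]{Necessary and Sufficient Conditions for Input Redundancy under Polyhedral and Analytic Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An initial state and an output of a constrained linear system form an input redundant pair if two distinct admissible inputs produce that output from that state. Tr\'egou\"et and Kreiss gave a sufficient condition, which requires an input to enter the interior of its constraint set, and asked for a necessary counterpart. This paper gives a weaker sufficient condition, valid for arbitrary constraints. The new condition is also necessary, and determines the kind of redundancy, when the constraint set is closed and convex with locally finitely many face directions. This covers finite families of affine or analytic convex inequalities, for which it becomes a rank condition on the active constraints. Examples show that neither convexity nor finiteness can be dropped. For polyhedral constraints, finite algebraic tests are then derived. In particular, the existence of a redundant pair is decidable for every polyhedron when the data are rational.
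\end{abstract}

\maketitle

\section{Introduction}

This paper takes up a question left open by Tr\'egou\"et and Kreiss \cite{TK} on input redundancy of constrained linear systems. As in their work, IR abbreviates both the noun and the adjective ``input redundant''.

Spare actuators are useful because effort can be moved between them without disturbing the output, notably when some of them saturate \cite{JF,Zac}. It is therefore important to know exactly when saturations leave some of this freedom. The question is studied here for the system $\Sigma$ given by
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\quad x(0)=x_0,\qquad y=Cx+Du,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$, under the constraint
\begin{equation}\label{eq:con}
z(t)\coloneqq(x(t),u(t))\in\Z\qquad(t\ge0).
\end{equation}
The constrained system is denoted by $\mathfrak S$. The setting of \cite{TK} is $\Z=\mathcal X\times\mathcal U$. Mixed constraints are allowed here.

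The closest earlier work falls into two groups.
\begin{enumerate}[(i)]
\item \emph{Unconstrained systems.} In \cite{KT}, IR is defined as a failure of left-invertibility. It is divided into three kinds and characterized by two integers. Switched systems are treated in \cite{VKJ}, and a task-dependent classification of the inputs of nonlinear systems is proposed in \cite{Miz}.
\item \emph{Constrained systems.} In \cite{TK}, IR becomes a property of the pair $(x_0,y)$. The main result, \cite[Th.~4.1]{TK}, assumes that $\Sigma$ is IR. It states that a pair is IR if one of its trajectories satisfies $u(t)\in\operatorname{int}\mathcal U$ and $x(t)\in\operatorname{int}\mathcal X$ on some open time interval. The condition on $x$ is not needed if $\Ker B\cap\Ker D\ne\{0\}$. A full characterization is given when $\mathcal U$ and $\mathcal X$ are subspaces.
\end{enumerate}
The conclusions of \cite{TK} ask for a refinement of this sufficient condition, for a necessary counterpart, and for sharper results under convexity. We know of no later answer. The gap is already visible for a box.

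\begin{exmp}\label{ex:intro}
Let $\dot x=u\in[0,1]^3$, $y=(x_1+x_2,x_3)$ and $x_0=0$. The output $y(t)=(2t,t)$ is produced only by $u=(1,1,1)$. The output $y(t)=(t,t)$ is produced by every admissible input with $u_1+u_2=1$ and $u_3=1$. In both cases, all these inputs stay on the boundary of the box, so \cite[Th.~4.1]{TK} does not separate the two pairs.
\end{exmp}

The contributions are the following.
1)~Two integers are attached to each pair. For arbitrary $\Z$, the pair is IR if one of them is positive, and this strictly extends \cite[Th.~4.1]{TK}. If $\Z$ is closed and convex with locally finitely many face directions, the converse holds and the integers give the kind of the pair. This is the main result, Th.~\ref{th:main}.
2)~If convexity or finiteness is dropped, there are systems whose IR pairs are described by no time-invariant condition on a window of positive times. For every convex $\Z$, the new condition still detects whether some IR pair exists (Th.~\ref{th:convex}).
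3)~For polyhedral $\Z$, three finite tests are obtained. The first decides IR of a pair from a single trajectory with a fixed saturation pattern, when the slack variables are bounded on $\Z$ (Th.~\ref{th:pattern}). The second decides uniform IR for cones (Th.~\ref{th:cone}). The third decides IR of $\mathfrak S$ for every polyhedron (Th.~\ref{th:system}).

Several ideas are borrowed. The use of short output-nulling increments comes from \cite{TK}. Looking at the face that contains a midpoint is the classical way to study extreme points of an affine section of a convex set. The difficulty here is that this face may change infinitely often in finite time. Th.~\ref{th:system} extends to systems with inputs the reduction to real exponents and lexicographic inequalities of Ouaknine, Sousa-Pinto and Worrell \cite{OSW}. Their proof uses the explicit solutions of an autonomous equation, and a different argument is needed with inputs. Other tools are credited where they appear.

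Section~\ref{sec:context} recalls the setting, and Section~\ref{sec:degree} introduces the degree of a pair. Section~\ref{sec:general} states the general results, and Section~\ref{sec:poly} deals with polyhedra. Proofs are gathered in the appendices.

\paragraph*{Notations}
The identity matrix is $\mathbf I$, and vector inequalities are componentwise. The Laplace transform of $w$ is $\hat w$. A polynomial matrix is left-invertible if it has full column rank over the field $\R(s)$. Signals that agree almost everywhere are regarded as equal.

\section{Context of the study}\label{sec:context}

\subsection{Solutions and increments}

As in \cite{TK}, inputs are exponentially bounded and piecewise continuous, with finitely many discontinuities on each bounded interval. Put
\[
E\coloneqq\begin{bmatrix}\mathbf I&0\end{bmatrix},\quad
G\coloneqq\begin{bmatrix}A&B\end{bmatrix},\quad
K\coloneqq\begin{bmatrix}C&D\end{bmatrix},\quad
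P(s)\coloneqq\begin{bmatrix}sE-G\\K\end{bmatrix}.
\]
A \emph{solution} is a signal $z=(x,u)$ on $[0,\infty[$ generated by \eqref{eq:sys} from some initial state. It is \emph{admissible} if \eqref{eq:con} holds. An \emph{increment} is a solution, admissible or not, with zero initial state and zero output. An instant $t$ is \emph{regular} for $z$ if $t>0$ and $z$ is continuous at $t$. Regular instants form an open set.

\subsection{IR pairs and their kinds}

Let $\T(x_0,y)$ be the set of admissible solutions with initial state $x_0$ and output $y$. Its members are called the trajectories of the pair $(x_0,y)$. Following \cite{TK}, the pair is \emph{admissible} if it has a trajectory, and \emph{IR} if it has at least two. An IR pair satisfies at least one of the following:
\begin{itemize}
\item[(R1)] two distinct members of $\T(x_0,y)$ have the same state signal;
\item[(R2)] two members of $\T(x_0,y)$ have distinct state signals.
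\end{itemize}
It is of the 1st kind if only (R1) holds, of the 2nd kind if only (R2) holds, and of the 3rd kind if both hold. System $\mathfrak S$ is \emph{IR} if it has an IR pair. It is \emph{uniformly IR} if, in addition, every admissible pair is IR.

\section{Degree of redundancy of a pair}\label{sec:degree}

\subsection{Degree of a subspace}

Let $\cL\subseteq\R^{n+m}$ be a subspace. Let $\mathcal V(\cL)$ be the largest subspace $\mathcal V\subseteq\R^n$ such that each $x\in\mathcal V$ admits $u$ with $(x,u)\in\cL\cap\Ker K$ and $Ax+Bu\in\mathcal V$. Define
\begin{gather*}
\mathcal N(\cL)\coloneqq\{u:(0,u)\in\cL\cap\Ker K,\ Bu\in\mathcal V(\cL)\},\\
\rho(\cL)\coloneqq\dim(\mathcal N(\cL)\cap\Ker B),\qquad
\nu(\cL)\coloneqq\dim B\mathcal N(\cL).
\end{gather*}
Write $\cL=\Ker\Lambda$ and append $\Lambda z$ to the output of $\Sigma$. Then $\mathcal V(\cL)$ is the weakly unobservable subspace of the resulting system \cite[Chap.~7]{TSH}, and $(\rho(\cL),\nu(\cL))$ is its degree of redundancy in the sense of \cite{KT}. Applied to that system, \cite[Th.~3.2]{KT} gives the following.

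\begin{lem}[\cite{KT}]\label{lem:KT}
The following are equivalent:
\begin{enumerate}[(i)]
\item $\rho(\cL)+\nu(\cL)>0$;
\item some nonzero increment lies in $\cL$ almost everywhere;
\item $\left[\begin{smallmatrix}P(s)\\ \Lambda\end{smallmatrix}\right]$ is not left-invertible.
\end{enumerate}
\end{lem}

\subsection{Free subspaces}

\begin{defn}[Free subspace, degree of a pair]
A subspace $\cL$ is \emph{free} for an admissible pair $(x_0,y)$ if there exist $z\in\T(x_0,y)$, $0\le t_0<t_f$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:free}
z(t)+v\in\Z\quad\text{for all }t\in\,]t_0,t_f[\text{ and all }v\in\cL\text{ with }\|v\|\le\varepsilon.
\end{equation}
The integers $\rho(x_0,y)$ and $\nu(x_0,y)$ are the respective maxima of $\rho(\cL)$ and $\nu(\cL)$ over the free subspaces.
\end{defn}

The zero subspace is always free, so both maxima exist.

\subsection{Face directions}

For convex $\Z$, the \emph{face direction} at $z\in\Z$ is the subspace
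\[
\F(z)\coloneqq\{v: z\pm\varepsilon v\in\Z\text{ for some }\varepsilon>0\}.
\]
It is parallel to the smallest face containing $z$, and $\Z$ contains a neighborhood of $z$ in $z+\F(z)$.

\begin{hypo}\label{hyp}
The set $\Z$ is closed and convex, and $\F$ takes finitely many values on each bounded subset of $\Z$.
\end{hypo}

Polyhedra and closed strictly convex sets satisfy Hyp.~\ref{hyp}. The assumption is preserved by finite intersections and products, since the face directions are then intersections and products of those of the given sets. It requires neither boundedness nor a nonempty interior, and it places no restriction on $\Sigma$.

\section{General results}\label{sec:general}

The results of this section are proved in Appendix~\ref{ap:general}.

\subsection{Necessary and sufficient condition for a pair to be IR}

\begin{thm}\label{th:main}
Let $(x_0,y)$ be an admissible pair.
\begin{enumerate}[(i)]
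\item For arbitrary $\Z$, $\rho(x_0,y)>0$ implies \textup{(R1)} and $\nu(x_0,y)>0$ implies \textup{(R2)}. In either case, $\T(x_0,y)$ contains convex sets of every finite dimension whose members agree outside an arbitrarily short interval.
\item Under Hyp.~\ref{hyp}, \textup{(R1)} implies $\rho(x_0,y)>0$ and \textup{(R2)} implies $\nu(x_0,y)>0$. In each case, positivity is achieved by a free subspace of the form $\F(z(t))$, with $z\in\T(x_0,y)$ and $t$ regular for $z$.
\end{enumerate}
Hence, under Hyp.~\ref{hyp}, the pair is IR iff $\rho(x_0,y)+\nu(x_0,y)>0$, and its kind is as follows:
\begin{center}
\begin{tabular}{|c|c|c|}\hline
&$\rho(x_0,y)$&$\nu(x_0,y)$\\\hline
1st kind&$>0$&$=0$\\
2nd kind&$=0$&$>0$\\
3rd kind&$>0$&$>0$\\\hline
\end{tabular}
\end{center}
\end{thm}

In particular, under Hyp.~\ref{hyp}, the trajectories of an admissible pair form either a singleton or an infinite-dimensional set.

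\begin{rem}[Comparison with \cite{TK}]
Let $\Z=\mathcal X\times\mathcal U$. If $u(t)\in\operatorname{int}\mathcal U$ at a regular instant, then $\cL=\{0\}\times\R^m$ is free, and $\rho(\cL)=\dim(\Ker B\cap\Ker D)$. If also $x(t)\in\operatorname{int}\mathcal X$, then $\cL=\R^{n+m}$ is free, and $\rho(\cL)+\nu(\cL)>0$ iff $\Sigma$ is IR. Thus \cite[Th.~4.1]{TK} follows from statement (i) applied to these two subspaces.
\end{rem}

Suppose now that
\begin{equation}\label{eq:ineq}
\Z=\{z:g_i(z)\le0,\ i=1,\dots,q\},
\end{equation}
where each $g_i:\R^{n+m}\to\R$ is convex and real analytic. Affine functions, convex quadratic functions and all convex polynomials qualify. Choose a matrix $H_i$ whose kernel is the subspace of directions along which $g_i$ is invariant. Let $I(z)\coloneqq\{i:g_i(z)=0\}$ be the set of active constraints. For an index set $J$, let $H_J$ stack the $H_i$ with $i\in J$, and put
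\[
P_J(s)\coloneqq\begin{bmatrix}P(s)\\H_J\end{bmatrix}.
\]

\begin{cor}\label{cor:rank}
A set \eqref{eq:ineq} with convex real analytic $g_i$ satisfies Hyp.~\ref{hyp}, and $\F(z)=\Ker H_{I(z)}$. For such a set, a pair $(x_0,y)$ is IR iff there exist $z\in\T(x_0,y)$ and a regular instant $t$ such that $P_{I(z(t))}$ is not left-invertible.
\end{cor}

Finitely many rank computations therefore sort the saturation patterns into two classes. A pair is IR exactly when one of its trajectories meets a rank-deficient pattern at a regular instant.

\begin{exmp}[Ex.~\ref{ex:intro} continued]
Here $\Ker P(s)$ is spanned by the vector with $x=(1,-1,0)$ and $u=sx$. Hence $P_J$ is left-invertible iff $J$ contains a bound on $u_1$ or $u_2$. The input $u=(\frac12,\frac12,1)$ shows that the second pair meets the condition of Cor.~\ref{cor:rank}, and the first pair does not.
\end{exmp}

\begin{exmp}
Extend \cite[Ex.~4.1]{TK} to $k$ parallel buck converters with current limits:
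\[
L\tfrac{d}{dt}i_j=Vu_j-y,\qquad C_0\dot y=\textstyle\sum_j i_j-y/R,\qquad 0\le u_j\le1,\quad |i_j|\le i_{\max}.
\]
All parameters are positive. The kernel of $P(s)$ is given by $y=0$, $\sum_j i_j=0$ and $Vu_j=Lsi_j$. An active bound on converter $j$ forces $i_j=u_j=0$ in this kernel. A pair is thus IR iff, along one of its trajectories, two converters are strictly within all their bounds at the same regular instant.
\end{exmp}

\subsection{Can the assumption be dropped?}

Fix a family of arcs that is invariant under time translation. The associated \emph{window condition} asks that some trajectory of the pair, restricted to some compact subinterval of $]0,\infty[$, belong to this family. The conditions of \cite[Th.~4.1]{TK} and of Th.~\ref{th:main} are of this type.

Each of the next two examples has an IR pair $(x_0,y)$ with the following property: for each of its trajectories and each $\tau>0$, the shifted pair $(x(\tau),y(\tau+\cdot))$ is not IR. A window condition met by $(x_0,y)$ is also met by one of these shifted pairs, with $\tau$ small. So no window condition characterizes the IR pairs of these systems.

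\begin{exmp}[A union of polyhedra]
Let $\dot x=u\in\{e_1,e_2\}\subset\R^2$, where $e_1,e_2$ are the unit coordinate vectors. Let $\mathcal X=\{x:x_1x_2=0\}$ and $y=x_1+x_2$. Both states are nondecreasing. The pair $(0,t\mapsto t)$ therefore has exactly two trajectories, $x(t)=te_1$ and $x(t)=te_2$. From $\tau e_1$ or $\tau e_2$, the admissible continuation is unique.
\end{exmp}

\begin{exmp}[A convex set with infinitely many face directions]
Let the input consist of two positive semidefinite $2\times2$ matrices $M$ and $M'$, so that $\mathcal U$ is a product of two second-order cones. Let $\mathcal X=\R$ and
\[
\dot x=M_{11},\qquad y=(M+M',\;x-M_{12}).
\]
Take $x_0=0$ and $y(t)=(v(t)v(t)^\intercal,0)$ with $v(t)=(1,t)^\intercal$. Semidefiniteness forces $M=a\,vv^\intercal$ with $a(t)\in[0,1]$. Then $\dot x=a$ and $x=ta$, so $x/t$ is constant. The trajectories form the segment given by $a\equiv c\in[0,1]$. The pair is IR, but $x(\tau)$ determines $c$ for every $\tau>0$.
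\end{exmp}

\subsection{IR systems under arbitrary convex constraints}

The obstruction in the last example concerns individual pairs only. Let $\Z_c$ be the set of values $z(t)$, where $z$ is admissible and $t$ is regular for $z$. Let $\cL_c\coloneqq\operatorname{span}(\Z_c-\Z_c)$.

\begin{thm}\label{th:convex}
Let $\Z$ be convex, and assume that an admissible solution exists. The following are equivalent:
\begin{enumerate}[(i)]
\item $\mathfrak S$ is IR;
\item $\rho(\cL_c)+\nu(\cL_c)>0$;
\item $\rho(x_0,y)+\nu(x_0,y)>0$ for some admissible pair.
\end{enumerate}
\end{thm}

\section{Polyhedra}\label{sec:poly}

The previous conditions involve a search over trajectories. This section removes that search in three situations. Throughout,
\[
\Z=\{z:h+Hz\ge0\},
\]
where $H$ has rows $H_1,\dots,H_q$. These rows serve as the matrices $H_i$ in Cor.~\ref{cor:rank}. Each test below is a first-order statement about finitely many real numbers. For rational data, it is therefore decidable by Tarski's theorem \cite{Tarski}. The proofs are in Appendices~\ref{ap:pairs} and~\ref{ap:system}.

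\subsection{Testing a pair from one trajectory}

An admissible solution $z$ has the \emph{fixed pattern} $I$ if $h_i+H_iz(t)=0$ for all $t$ and all $i\in I$, while $\inf_t(h_i+H_iz(t))>0$ for $i\notin I$. Every admissible equilibrium has a fixed pattern. The pair produced by $z$ may be IR even if $P_I$ is left-invertible, because another trajectory may leave the face.

For $J\subseteq I$, let $W_J(s)$ be a polynomial matrix whose columns form a basis of $H\Ker P_J$ over $\R(s)$, and which has a polynomial left inverse. Such a matrix is computed from the Smith form of any polynomial basis. It may have no columns.

\begin{thm}\label{th:pattern}
Assume that $H\Z$ is bounded, and let $z\in\T(x_0,y)$ have the fixed pattern $I$. Then $(x_0,y)$ is IR iff $P_I$ is not left-invertible or some $J\subsetneq I$ satisfies both of the following conditions.
\begin{enumerate}[(a)]
\item For each real $s>0$, there is a real vector $\eta$ with $[W_J(s)\eta]_i>0$ for all $i\in I\setminus J$.
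\item There are real vectors $\eta_0,\eta_1$ such that, for all $i\in I\setminus J$, the polynomial $[W_J(s)(\eta_0+s\eta_1)]_i$ either is positive at $s=0$ or vanishes there with a positive derivative.
\end{enumerate}
\end{thm}

The set $H\Z$ is bounded when $\Z$ is a polytope, and also when $\mathcal U$ is a polytope and $\mathcal X=\R^n$.

\begin{exmp}
Let $\Sigma$ realize the transfer matrix $[\,1\ \ {-1/\pi(s)}\,]$, where $\pi$ is a monic polynomial. Let $\mathcal U=[0,1]^2$ and $\mathcal X=\R^n$. The zero solution has a fixed pattern $I$, made of the two lower bounds. The matrix $P_J$ is left-invertible for $J\ne\varnothing$, and $W_\varnothing=(1,\pi,-1,-\pi)^\intercal$. Hence the pair $(0,0)$ is IR iff $\pi$ has no positive real root and at most a simple root at $0$.
\end{exmp}

\subsection{Uniform IR for cones}

When $\Z$ is a subspace, the next result reduces to the rank characterization of IR in \cite[Sec.~5]{TK}.

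\begin{thm}\label{th:cone}
Assume that $h=0$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\mathfrak S$ is uniformly IR;
\item the pair $(0,0)$ is IR;
\item $\Z\cap\Ker P(s)\ne\{0\}$ for arbitrarily large real $s$.
\end{enumerate}
\end{thm}

\subsection{Characterization of IR systems}

The dynamics may force some constraints to be active along every admissible solution. To identify them, add a constant scalar state and put
\[
\bar E\coloneqq\begin{bmatrix}1&0\\0&E\end{bmatrix},\quad
\bar G\coloneqq\begin{bmatrix}0&0\\0&G\end{bmatrix},\quad
\bar H\coloneqq\begin{bmatrix}1&0\\h&H\end{bmatrix},\quad
N\coloneqq(q+1)(n+2).
\]
The rows of $\bar H$ are numbered from $0$ to $q$.

\begin{defn}[Certified set]
A set $J\subseteq\{1,\dots,q\}$ is \emph{certified} if there exist real numbers $\lambda_1\ge\dots\ge\lambda_N$ and vectors $v_1,\dots,v_N\in\R^{1+n+m}$ such that, with $v_0\coloneqq0$,
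\begin{equation}\label{eq:chain}
(\bar G-\lambda_j\bar E)v_j=\bar Ev_{j-1}\qquad(j=1,\dots,N),
\end{equation}
and such that the matrix $\bar H[v_1\ \cdots\ v_N]$ has the following sign structure. Its rows indexed by $J$ are zero. Every other row, including row $0$, is nonzero and has a positive first nonzero entry.
\end{defn}

\begin{thm}\label{th:system}
Let $\Z$ be any polyhedron.
\begin{enumerate}[(i)]
\item A set $J$ is certified iff, for some admissible solution, it is exactly the set of constraints that are active almost everywhere.
\item System $\mathfrak S$ is IR iff $P_J$ is not left-invertible for some certified $J$.
\end{enumerate}
In particular, IR of $\mathfrak S$ is decidable when $A,B,C,D,H,h$ are rational.
\end{thm}

No controllability assumption is made, and an admissible equilibrium need not exist.

\section{Conclusions}

The sufficient condition of \cite{TK} has been weakened by replacing the interior of the constraints with free subspaces. The resulting condition is necessary and sufficient, kind by kind, for closed convex sets with locally finitely many face directions. A union of polyhedra and a product of second-order cones show that conditions of this type cannot be exact in general.

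For polyhedra, IR of the system reduces to a finite algebraic test. The same is true of uniform IR for cones, and of IR of a pair with a fixed pattern when $H\Z$ is bounded. For other pairs, the characterization still involves a search over trajectories. Removing that search for time-varying patterns, and finding the complexity of the tests, are left open.

\appendix

\section{Incremental analysis along faces}\label{ap:general}

\subsection{Increments in a subspace}

The next lemma collects standard facts of geometric control in the form needed below.

\begin{lem}\label{lem:lin}
Let $\cL$ be a subspace.
\begin{enumerate}[(i)]
\item If $\rho(\cL)>0$, every open time interval contains the support of a smooth, compactly supported, $\cL$-valued increment with $\tilde x=0$ and $\tilde u\ne0$. If $\nu(\cL)>0$, the same holds with $\tilde x\ne0$ instead.
\item If $\nu(\cL)=0$, there is a constant $\kappa(\cL)$ with the following property. An increment that is continuous and $\cL$-valued on an open interval satisfies $\|\dot{\tilde x}\|\le\kappa(\cL)\|\tilde x\|$ on that interval.
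\end{enumerate}
\end{lem}

\begin{proof}
Write $\mathcal V=\mathcal V(\cL)$ and $\mathcal N=\mathcal N(\cL)$. Using a basis of $\mathcal V$, choose a matrix $F$ such that $(x,Fx)\in\cL\cap\Ker K$ and $A_Fx\in\mathcal V$ for all $x\in\mathcal V$, where $A_F\coloneqq A+BF$.

(i) Let $\phi\ne0$ be a smooth scalar function with compact support in the interval. If $\rho(\cL)>0$, take $\tilde z=(0,b\phi)$ with $0\ne b\in\mathcal N\cap\Ker B$. If $\nu(\cL)>0$, choose $b\in\mathcal N$ with $Bb\ne0$. Put $Q(s)\coloneqq\operatorname{adj}(s\mathbf I-A_F)Bb$ and $\chi(s)\coloneqq\det(s\mathbf I-A_F)$, and take
\[
\tilde x=Q(\tfrac d{dt})\phi,\qquad \tilde u=F\tilde x+b\,\chi(\tfrac d{dt})\phi.
\]
This is a solution because $(s\mathbf I-A_F)Q=\chi Bb$. The adjugate is a polynomial in $s$ and $A_F$, so $\tilde x$ lies in $\mathcal V$ and $\tilde z$ lies in $\cL\cap\Ker K$. The leading coefficient of $Q$ is $Bb$, so the transform $Q\hat\phi$ of $\tilde x$ is nonzero.

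(ii) Let $\mathcal S\subseteq\cL\cap\Ker K$ be the span of the values of $\tilde z$ on the interval. There $\tilde x$ stays in $E\mathcal S$, and so does its derivative $G\tilde z$. Hence $G\mathcal S\subseteq E\mathcal S$, and maximality gives $E\mathcal S\subseteq\mathcal V$. Subtracting $(\tilde x,F\tilde x)$ from $\tilde z$ shows that $\tilde u-F\tilde x\in\mathcal N$. Since $B\mathcal N=\{0\}$, we get $\dot{\tilde x}=A_F\tilde x$. Take $\kappa(\cL)=\|A_F\|$.
\end{proof}

\subsection{Proof of Th.~\ref{th:main}}

(i) Let $z$ and $\cL$ satisfy \eqref{eq:free}, with $\rho(\cL)>0$ or $\nu(\cL)>0$. Take the corresponding increment $\tilde z$ of Lem.~\ref{lem:lin}(i), supported in $]t_0,t_f[$ and scaled so that $\|\tilde z(t)\|\le\varepsilon$. Then $z+\tilde z\in\T(x_0,y)$, which gives (R1) or (R2), respectively. Next, take $k$ such increments with disjoint supports in any subinterval. The solutions $z+\sum_j\alpha_j\tilde z_j$ with $|\alpha_j|\le1$ form a $k$-dimensional convex subset of $\T(x_0,y)$.

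(ii) Let $z_1,z_2\in\T(x_0,y)$, and put $z=(z_1+z_2)/2$ and $\tilde z=(z_2-z_1)/2$. By convexity, $z\in\T(x_0,y)$. Moreover, $\tilde z$ is an increment and $\tilde z(t)\in\F(z(t))$ for all $t$. Let $\mathcal C$ be the set of instants that are regular for both $z_1$ and $z_2$.

\emph{Claim.} Every nonempty bounded open interval $\Theta\subseteq\mathcal C$ contains a nonempty open interval $\Theta'$ on which $\tilde z$ takes values in a free subspace of the form $\F(z(t'))$, with $t'\in\Theta'$.

For a face direction $\cL$ and an integer $k\ge1$, consider
\[
\Theta_{\cL,k}\coloneqq\{t\in\Theta:\F(z(t))=\cL,\ z(t)+v\in\Z\text{ for all }v\in\cL\text{ with }\|v\|\le1/k\}.
\]
These sets cover $\Theta$. Since $z$ is bounded on $\Theta$, Hyp.~\ref{hyp} implies that only countably many of them are nonempty. By Baire's theorem, one of them is dense in some open interval $\Theta'\subseteq\Theta$. Since $z$ is continuous there and $\Z$ is closed, \eqref{eq:free} holds on all of $\Theta'$ with $\varepsilon=1/k$. Also, $\tilde z(t)\in\cL$ on a dense subset of $\Theta'$, hence on all of $\Theta'$. This proves the claim.

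Suppose that $z_1,z_2$ witness (R1). Then $\tilde x=0$, and $\Theta$ can be chosen so that $\tilde u$ does not vanish on it. For $t\in\Theta'$, we have $(0,\tilde u(t))\in\cL\cap\Ker K$ and $B\tilde u(t)=0$. Thus $\rho(\cL)>0$.

Suppose that $z_1,z_2$ witness (R2), and choose $t^*$ with $\tilde x(t^*)\ne0$. Assume for contradiction that every subspace supplied by the claim has $\nu(\cL)=0$. By Hyp.~\ref{hyp}, only finitely many subspaces $\F(z(t))$ occur for $t\in[0,t^*]$. Let $\kappa$ be the largest $\kappa(\cL)$ among those with $\nu(\cL)=0$. By the claim and Lem.~\ref{lem:lin}(ii),
\[
\|\dot{\tilde x}(t)\|\le\kappa\|\tilde x(t)\|
\]
on a dense subset of $\mathcal C\cap\,]0,t^*[$. Both sides are continuous on $\mathcal C$, so the inequality holds at all but finitely many points of $[0,t^*]$. Since $\tilde x(0)=0$, Gronwall's lemma gives $\tilde x(t^*)=0$, a contradiction. \qed

\subsection{Proof of Cor.~\ref{cor:rank}}

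The first step is the observation behind Rockafellar's faithfully convex functions. Let $v\in\F(z)$ and $i\in I(z)$. Then $g_i(z)=0$ and $g_i(z\pm\varepsilon v)\le0$, so convexity makes $g_i$ vanish on this segment. By analyticity, it vanishes on the whole line. A finite convex function that is constant on one line is constant on each parallel line \cite[Cor.~8.6.1]{Rock}. Hence $H_iv=0$. Conversely, a small displacement in $\Ker H_{I(z)}$ leaves the active $g_i$ unchanged and the others negative. So $\F(z)=\Ker H_{I(z)}$, and Hyp.~\ref{hyp} holds.

Necessity of the rank condition now follows from Th.~\ref{th:main}(ii) and Lem.~\ref{lem:KT}. For sufficiency, let $t$ be regular for $z\in\T(x_0,y)$, and put $J=I(z(t))$. The $g_i$ with $i\notin J$ are negative near $z(t)$, and those with $i\in J$ are invariant along $\Ker H_J$. Continuity of $z$ at $t$ then shows that $\Ker H_J$ is free. Apply Lem.~\ref{lem:KT} and Th.~\ref{th:main}(i). \qed

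\subsection{Proof of Th.~\ref{th:convex}}

The difference of two distinct trajectories of a pair is a nonzero increment lying in $\cL_c$ almost everywhere. So (i) implies (ii) by Lem.~\ref{lem:KT}. By Th.~\ref{th:main}(i), (iii) implies (i). It remains to show that $\cL_c$ is free for some pair.

The set $\Z_c$ is convex. Indeed, take values $z_1(t_1)$ and $z_2(t_2)$ at regular instants $t_1\le t_2$. Every convex combination of $z_1$ and $z_2(\cdot+t_2-t_1)$ is admissible, and $t_1$ is regular for it.

Hence there exist an admissible $z$ and a regular $t$ with $z(t)$ in the relative interior of $\Z_c$. Nearby instants $t'$ are regular, so $z(t')$ belongs to $\Z_c$ and is close to $z(t)$. Therefore $z(t')+v\in\Z_c\subseteq\Z$ for all $t'$ near $t$ and all small $v\in\cL_c$. \qed

\section{Three auxiliary lemmas}\label{ap:aux}

The first lemma is the usual basic-solution argument of parametric linear programming. In its applications, each equality is written as two inequalities.

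\begin{lem}\label{lem:LP}
Let $\lambda\in[-\infty,\infty]$, and let $\Phi(s)$ be a real polynomial matrix. Let $b(s)$ be a real vector that is meromorphic at $\lambda$, and rational if $\lambda$ is infinite. Suppose that $\Phi(s)v\ge b(s)$ is solvable along a strictly monotone sequence $s_k\to\lambda$. Then there is a function $v(s)$ that solves it for all $s$ close to $\lambda$ on the same side, and has the form
\[
v_\beta=\Phi_{\alpha\beta}^{-1}b_\alpha,\qquad v_j=0\quad(j\notin\beta),
\]
where $\Phi_{\alpha\beta}$ is a square submatrix, possibly empty, that is invertible over $\R(s)$.
\end{lem}

\begin{proof}
A minimal face of a nonempty polyhedron is the full solution set of a subsystem of linearly independent equalities \cite[Th.~8.4]{Sch}. So a solution of the stated form exists at each $s_k$. One choice of $(\alpha,\beta)$ occurs infinitely often. For this choice, each entry of $\Phi v-b$ is meromorphic at $\lambda$ and nonnegative along a subsequence. Such a function is either zero or of constant sign near $\lambda$ on that side.
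\end{proof}

The second lemma is an analogue of the Poincar\'e--P\'olya multiplier theorem. See \cite{Darbha} for closely related results on nonnegative impulse responses.

\begin{lem}\label{lem:pos}
Let $\lambda\in\R$, and let the polynomial $p$ be positive on $[\lambda,\infty[$. For all large $k$, $p(s)/(s-\lambda)^k$ is the transform of a nonnegative function.
\end{lem}

\begin{proof}
Write $p=\sum_{j=0}^dc_j(s-\lambda)^j$ with $c_d>0$. There is $c>0$ such that $\sum_jc_j\tau^j\ge c\sum_j\tau^j$ for all $\tau\ge0$. For $k>d$ and $t>0$, the inverse transform equals
\[
e^{\lambda t}\frac{t^{k-1}}{(k-1)!}\sum_{j=0}^dc_j\theta_{j,k}\Big(\frac kt\Big)^j,\qquad
\theta_{j,k}\coloneqq\prod_{l=1}^j\Big(1-\frac lk\Big).
\]
It is nonnegative as soon as $|c_j(\theta_{j,k}-1)|\le c$ for all $j$.
\end{proof}

Landau's theorem states that the transform of a nonnegative function is singular at its abscissa of convergence, when this is finite \cite[Chap.~II]{Widder}. The third lemma is a variant for sums with polynomial weights.

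\begin{lem}\label{lem:landau}
Let finitely many functions $w_i\ge0$ have transforms that converge for $s>0$ and satisfy $s\hat w_i(s)\to0$ as $s\downarrow0$. Let $p_i$ be polynomials that are positive on some interval $]-\delta,0[$. If $r\coloneqq\sum_ip_i\hat w_i$ extends analytically to a neighborhood of $0$, then every $\hat w_i$ converges at some negative $s$.
\end{lem}

\begin{proof}
Write $p_i=(-s)^{d_i}\pi_i$ with $\pi_i(0)>0$. Put $a_{i,j}\coloneqq\int_0^\infty t^jw_i(t)\,dt/j!\in[0,\infty]$ for $j\ge0$, and $a_{i,j}\coloneqq0$ for $j<0$. Whenever $a_{i,l}$ is finite for all $l<j$, define, for $s>0$,
\[
R_{i,j}(s)\coloneqq(-s)^{-j}\Big(\hat w_i(s)-\sum_{0\le l<j}a_{i,l}(-s)^l\Big).
\]
Then $R_{i,j}(s)\to a_{i,j}$ as $s\downarrow0$. For $j<0$, this follows from the hypothesis. For $j\ge0$, it follows from monotone convergence, since for $j\ge1$ Taylor's formula gives
\[
R_{i,j}(s)=\int_0^\infty t^jw_i(t)\int_0^1\frac{(1-\theta)^{j-1}}{(j-1)!}e^{-\theta st}\,d\theta\,dt.
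\]
It follows that $sR_{i,j}=a_{i,j-1}-R_{i,j-1}\to0$ whenever $R_{i,j}$ is defined.

We show by induction on $k\ge0$ that $a_{i,j}$ is finite for all $i$ and all $j<k-d_i$. This is clear for $k=0$. If it holds for $k$, then
\[
f_k\coloneqq\sum_i\pi_iR_{i,k-d_i}
\]
is defined. It equals $(-s)^{-k}$ times the difference between $r$ and a polynomial, so it is meromorphic at $0$. Since $sf_k(s)\to0$, it has no pole there. Its limit $M_k\coloneqq\sum_i\pi_i(0)a_{i,k-d_i}$ is therefore finite. All terms of $M_k$ are nonnegative, so each is finite. This completes the induction.

Each $\hat w_i$ thus has the asymptotic expansion $\sum_ja_{i,j}(-s)^j$ as $s\downarrow0$. Write $r=\sum_kr_k(-s)^k$ and compare coefficients. With $d=\max_i\deg\pi_i$ and $M_k\coloneqq0$ for $k<0$, this gives a constant $c$ such that
\[
M_k\le|r_k|+c\,(M_{k-1}+\dots+M_{k-d})\qquad(k\ge0).
\]
The $r_k$ grow at most geometrically. Hence so do the $M_k$ and the $a_{i,j}$. For small $\varepsilon>0$, we obtain $\int_0^\infty e^{\varepsilon t}w_i\,dt=\sum_ja_{i,j}\varepsilon^j<\infty$.
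\end{proof}

\section{Proofs of Th.~\ref{th:pattern} and Th.~\ref{th:cone}}\label{ap:pairs}

Two facts are used in both proofs. First, the transform of a nonzero increment lies in $\Ker P(s)$ for all large real $s$, and is nonzero for arbitrarily large $s$. Second, every strictly proper rational vector in $\Ker P$ is the transform of an increment.

\subsection{Proof of Th.~\ref{th:pattern}}

The pair is IR iff there is an increment $\tilde z$ such that
\begin{equation}\label{eq:tangent}
\tilde z\ne0,\qquad w\coloneqq H\tilde z\text{ is bounded},\qquad w_i\ge0\quad(i\in I).
\end{equation}
Indeed, if $z'\ne z$ is a trajectory of the pair, then $z'-z$ satisfies \eqref{eq:tangent}. Conversely, \eqref{eq:tangent} makes $z+\varepsilon\tilde z$ admissible for small $\varepsilon>0$.

\emph{Necessity.} Let $\tilde z$ satisfy \eqref{eq:tangent}, and put $J\coloneqq\{i\in I:w_i=0\}$. For large $s$, the transform of $\tilde z$ lies in $\Ker P_J(s)$. If $J=I$, then $P_I$ is not left-invertible.

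Otherwise, let $W=W_J$ and let $W^\dagger$ be a polynomial left inverse. For all but finitely many real $s$, $H\Ker P_J(s)$ is the range of $W(s)$. Thus $\hat w=WW^\dagger\hat w$ for large $s$. Since $w$ is bounded, this identity extends analytically to all $s>0$. The vector $\eta(s)\coloneqq sW^\dagger(s)\hat w(s)$ satisfies $W\eta=s\hat w$, which proves (a).

On $]0,1]$, the function $s\hat w(s)$ is bounded, and $\hat w_i(s)\ge\hat w_i(1)>0$ for $i\in I\setminus J$. So there are $c_1,c_2>0$ such that the inequalities
\[
\|\eta\|_\infty\le c_1,\qquad [W(s)\eta]_i\ge c_2s\quad(i\in I\setminus J)
\]
are solvable for every $s\in\,]0,1]$. By Lem.~\ref{lem:LP}, they have a rational solution for small $s>0$. Being bounded, it has no pole at $0$. Its first two Taylor coefficients satisfy (b).

\emph{Sufficiency.} If $P_I$ is not left-invertible, apply Cor.~\ref{cor:rank}. Otherwise, let $J$ satisfy (a) and (b), and put $W=W_J$. We glue local solutions, in the spirit of local-to-global principles for positive elements of polynomial modules \cite{EMT}. Call a polynomial vector $\eta$ \emph{good} on a set if $[W\eta]_i>0$ there for all $i\in I\setminus J$.

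By (b), $\eta_0+s\eta_1$ is good on some interval $]0,\alpha_0]$. By (a), Lem.~\ref{lem:LP} applies at $+\infty$ to the inequalities $[W(s)\eta]_i\ge1$. Multiplying its solution by the square of a common denominator gives a polynomial that is good on some $[\alpha_1,\infty[$, with $\alpha_1>\alpha_0$. By (a) and compactness, $[\alpha_0,\alpha_1]$ splits into finitely many consecutive closed intervals, each with a good constant vector.

Suppose that $\eta=\eta_0+s\eta_1+O(s^2)$ is good on $]0,\alpha]$, and that $\eta^+$ is good on the next closed interval, which starts at $\alpha$ and may be unbounded. For large $k$, the polynomial $\eta+(s/\alpha)^k\eta^+$ has the same first two coefficients as $\eta$ and is good on the union. To see this, choose $\delta\in\,]0,\alpha[$ so that $\eta$ and $\eta^+$ are both good on $[\alpha-\delta,\alpha+\delta]$. There are constants $c,c',d>0$, independent of $k$, for which the following estimates hold.
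\begin{itemize}
\item On $]0,\alpha-\delta]$, we have $[W\eta]_i\ge cs$. The added term has modulus at most $c's(1-\delta/\alpha)^{k-1}$.
\item On the part of the next interval beyond $\alpha+\delta$, we have $|[W\eta]_i|\le c'(s/\alpha)^d$. The added term is at least $c(s/\alpha)^k$.
\end{itemize}
In both regions, the sum is positive for large $k$.

After finitely many steps, we obtain $\eta$ such that each $p_i\coloneqq[W\eta]_i$, $i\in I\setminus J$, is positive on $]0,\infty[$ and has at most a simple root at $0$. For small $a>0$, either $p_i$ or $p_i/s$ is then a polynomial that is positive on $[-a,\infty[$.

Choose a rational $v\in\Ker P_J$ with $Hv=W\eta$. For large $k$, the vector $v/(s(s+a)^k)$ is the transform of a nonzero increment $\tilde z$. The transform of $w=H\tilde z$ is $W\eta/(s(s+a)^k)$. So $w$ is bounded, and $w_i=0$ for $i\in J$. For $i\in I\setminus J$ and large $k$, Lem.~\ref{lem:pos} shows that $w_i$ is a nonnegative function or the integral of one. Thus \eqref{eq:tangent} holds. \qed

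\subsection{Proof of Th.~\ref{th:cone}}

The zero solution is admissible, so (i) implies (ii). Under (ii), there is a nonzero $\Z$-valued increment. Its transform lies in $\Z\cap\Ker P(s)$ for large $s$, which gives (iii).

Assume (iii). Along a sequence $s_k\uparrow\infty$, nonzero vectors of $\Z\cap\Ker P(s_k)$ can be scaled so that one fixed coordinate is always $1$ or always $-1$. Apply Lem.~\ref{lem:LP} and multiply by the square of a common denominator. This gives a polynomial $v\ne0$ with $Pv=0$ and $Hv(s)\ge0$ for large $s$. For large $\lambda$, each $H_iv$ is zero or positive on $[\lambda,\infty[$. By Lem.~\ref{lem:pos}, $v/(s-\lambda)^k$ is the transform of a nonzero $\Z$-valued increment for large $k$. Since $\Z+\Z\subseteq\Z$, this increment can be added to any admissible solution. This proves (i). \qed

\section{Proof of Th.~\ref{th:system}}\label{ap:system}

\subsection{Reduction to real exponential polynomials}

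\begin{prop}\label{prop:exp}
Let $z$ be a solution with $w\coloneqq Hz\ge0$. There is a solution $\zeta$ such that $H_l\zeta=0$ whenever $w_l=0$, and $H_l\zeta(t)>0$ for all large $t$ whenever $w_l\ne0$. It can be chosen as a sum of at most $q$ terms $e^{\mu t}a(t)$, where $\mu$ is real and $a$ is a polynomial vector of degree at most $n$.
\end{prop}

\begin{proof}
Let $\sigma_l\in[-\infty,\infty[$ be the abscissa of convergence of $\hat w_l$. For large $s$, we have $(sE-G)\hat z=x_0$. Let $\Gamma$ be a nonempty index set, $c$ a polynomial row, and $p_l$ polynomials. Analytic continuation gives
\begin{equation}\label{eq:elim}
c\,(sE-G)=\sum_{l\in\Gamma}p_lH_l
\quad\Longrightarrow\quad
\sum_{l\in\Gamma}p_l\hat w_l=c\,x_0\ \text{ for }s>\max_{l\in\Gamma}\sigma_l .
\end{equation}
Steps 1 and 2 are carried out for each finite value $\lambda$ among the $\sigma_l$. For this value, put
\begin{gather*}
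\Gamma_<\coloneqq\{l:\sigma_l<\lambda\},\qquad \Gamma_=\coloneqq\{l:\sigma_l=\lambda\},\\
\Gamma_0\coloneqq\{l\in\Gamma_=:(s-\lambda)\hat w_l(s)\to0\text{ as }s\downarrow\lambda\}.
\end{gather*}

\emph{Step 1: one term for each $i\in\Gamma_=\setminus\Gamma_0$.}
Let $\Gamma=\Gamma_<\cup\Gamma_=$. For all but finitely many real $s$, the left kernel of $\left[\begin{smallmatrix}sE-G\\H_\Gamma\end{smallmatrix}\right]$ is spanned by the values of its polynomial left annihilators. By \eqref{eq:elim}, the equations $(sE-G)v=x_0$ and $H_lv=\hat w_l(s)$, $l\in\Gamma$, are thus solvable for all but finitely many $s>\lambda$. Since $i\notin\Gamma_0$, there is $\gamma>0$ such that the system
\begin{gather*}
(sE-G)v=x_0,\qquad H_lv=\hat w_l(s)\quad(l\in\Gamma_<),\\
H_lv\ge0\quad(l\in\Gamma_=),\qquad H_iv\ge\gamma/(s-\lambda)
\end{gather*}
is solvable along a sequence $s_k\downarrow\lambda$.

The right-hand sides are meromorphic at $\lambda$, with at most a simple pole. Lem.~\ref{lem:LP} gives a meromorphic solution $v(s)$. An invertible submatrix uses each row of $sE-G$ at most once, so its determinant has degree at most $n$. The pole of $v$ at $\lambda$ therefore has order at most $n+1$. Put
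\[
\zeta_i(t)\coloneqq\operatorname{Res}_{s=\lambda}e^{st}v(s).
\]
This is $e^{\lambda t}$ times a polynomial of degree at most $n$. It is a solution because $E\dot\zeta_i-G\zeta_i=\operatorname{Res}_{s=\lambda}e^{st}x_0=0$.

For $l\in\Gamma_<$, the function $H_lv$ is analytic at $\lambda$, so $H_l\zeta_i=0$. For $l\in\Gamma_=$, it is analytic or has a pole with positive leading coefficient. Accordingly, $e^{-\lambda t}H_l\zeta_i$ is zero or a polynomial with positive leading coefficient. The second case holds for $l=i$.

\emph{Step 2: one term for $\Gamma_0$, if it is nonempty.}
We claim that, for every $\mu<\lambda$ close enough to $\lambda$, some real vector $v$ satisfies
\begin{equation}\label{eq:mode}
(\mu E-G)v=0,\qquad H_lv=0\quad(l\in\Gamma_<),\qquad H_lv>0\quad(l\in\Gamma_0).
\end{equation}
Suppose not. By Motzkin's transposition theorem \cite[Sec.~7.8]{Sch}, the system
\[
c\,(sE-G)=\sum_{l\in\Gamma_<\cup\Gamma_0}p_lH_l,\qquad p_l\ge0\quad(l\in\Gamma_0),\qquad\sum_{l\in\Gamma_0}p_l=1
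\]
is then solvable in $(c,p)$ along a sequence $s_k\uparrow\lambda$. Apply Lem.~\ref{lem:LP} and multiply by the square of a common denominator. We obtain polynomials that satisfy the first identity. The $p_l$ with $l\in\Gamma_0$ are not all zero, and the nonzero ones are positive just to the left of $\lambda$. By \eqref{eq:elim},
\[
\sum_{l\in\Gamma_0}p_l\hat w_l=c\,x_0-\sum_{l\in\Gamma_<}p_l\hat w_l\qquad(s>\lambda),
\]
and the right-hand side is analytic at $\lambda$. Apply Lem.~\ref{lem:landau} to the functions $e^{-\lambda t}w_l$ with $l\in\Gamma_0$ and $p_l\ne0$. It gives $\sigma_l<\lambda$ for these indices, a contradiction.

Choose $\mu$ and $v$ as in \eqref{eq:mode}, with $\mu>\sigma_l$ for all $l\in\Gamma_<$. Retain the solution $e^{\mu t}v$.

\emph{Step 3: one term for $\Gamma_\infty\coloneqq\{l:\sigma_l=-\infty,\ w_l\ne0\}$, if it is nonempty.}
Consider \eqref{eq:mode} with $\Gamma_0$ replaced by $\Gamma_\infty$ and $\Gamma_<$ replaced by $\{l:w_l=0\}$. It is solvable for all sufficiently negative $\mu$. Otherwise, the argument of Step 2 with $s_k\downarrow-\infty$ gives an identity
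\[
\sum_{l\in\Gamma_\infty}p_l\hat w_l=c\,x_0\qquad(s\in\R),
\]
in which the polynomials $p_l$ are nonnegative near $-\infty$ and not all zero. But for $l\in\Gamma_\infty$, some $\delta>0$ satisfies $\hat w_l(s)\ge e^{\delta|s|}\int_\delta^\infty w_l\,dt>0$ for all $s<0$. So the left-hand side grows at least exponentially as $s\to-\infty$, whereas the right-hand side is a polynomial. This is a contradiction. Retain a solution $e^{\mu t}v$ with $\mu$ smaller than all exponents chosen before.

\emph{Step 4: summation.}
Let $\zeta$ be the sum of all the terms constructed. They are attached to disjoint nonempty index sets, so there are at most $q$ of them. If $w_l=0$, then $H_l$ annihilates every term. If $l\in\Gamma_\infty$, it annihilates every term except that of Step 3, on which it is positive.

Finally, let $\sigma_l=\lambda$ be finite. Then $H_l$ annihilates the terms built for larger abscissas. If $l\notin\Gamma_0$, the terms of Step 1 for $\lambda$ contribute at least a positive multiple of $e^{\lambda t}$ for large $t$, and all remaining terms are $o(e^{\lambda t})$. If $l\in\Gamma_0$, those terms of Step 1 are eventually nonnegative. The term of Step 2 contributes a positive multiple of $e^{\mu t}$, and all remaining terms are $o(e^{\mu t})$. In both cases, $H_l\zeta(t)>0$ for large $t$.
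\end{proof}

\subsection{From exponential polynomials to certificates}

Given $\lambda_1\ge\dots\ge\lambda_N$, define $\omega_j$ by $\hat\omega_j=\prod_{l=j}^N(s-\lambda_l)^{-1}$, and put $\omega_{N+1}\coloneqq0$. The functions $\omega_1,\dots,\omega_N$ form a basis of the kernel of $\prod_l(\frac d{dt}-\lambda_l)$, and $\dot\omega_j=\lambda_j\omega_j+\omega_{j+1}$. Hence
\[
\zeta=\sum_{j=1}^Nv_j\omega_j
\]
solves $\bar E\dot\zeta=\bar G\zeta$ iff \eqref{eq:chain} holds.

As $t\to\infty$, we have $\omega_j(t)\sim c_jt^{k_j-1}e^{\lambda_jt}$, where $c_j>0$ and $k_j$ counts the $l\ge j$ with $\lambda_l=\lambda_j$. Thus $\omega_{j+1}/\omega_j\to0$. A component of $\bar H\zeta$ is therefore zero iff the corresponding row of $\bar H[v_1\ \cdots\ v_N]$ is zero. Otherwise, its sign for large $t$ is that of the first nonzero entry of the row.

\emph{Proof of (i).} Let $J$ be certified, and form $\zeta$ as above. Its first coordinate is constant, and is positive by the condition on row $0$. Divide by this constant, drop the first coordinate, and shift time far enough. The result is a smooth admissible solution with $I(z(t))=J$ for all $t\ge0$.

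Conversely, let $z$ be admissible, and let $J$ be the set of constraints that are active almost everywhere along $z$. Apply Prop.~\ref{prop:exp} to the solution $(1,z)$ of the augmented system, which has $n+1$ states and $q+1$ constraints. The resulting $\zeta$ has at most $q+1$ terms, each of degree at most $n+1$. So it is annihilated by $\prod_{l=1}^N(\frac d{dt}-\lambda_l)$ for suitable real $\lambda_1\ge\dots\ge\lambda_N$. Its coordinates in the basis $(\omega_j)$ certify $J$.

\emph{Proof of (ii).} Let $J$ be certified, with $P_J$ not left-invertible. Cor.~\ref{cor:rank}, applied to the solution constructed in (i), gives an IR pair.

Conversely, let $\mathfrak S$ be IR. By Cor.~\ref{cor:rank}, there exist an admissible $z$ and a regular $t$ such that $P_{I(z(t))}$ is not left-invertible. Let $J$ be the set of constraints that are active almost everywhere along $z$. It is certified by (i), and continuity at $t$ gives $J\subseteq I(z(t))$. The matrix $P_J$ is obtained from $P_{I(z(t))}$ by deleting rows, so it is not left-invertible either.

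There are finitely many sets $J$. For rational data, certification of each is an existential statement over the reals, and left-invertibility of $P_J$ is a rank computation over $\mathbb Q(s)$. This proves decidability. \qed

\end{document}
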